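# Non-overlapping Domain Decomposition for Anisotropic Total Variation Denoising at a Rate Independent of the Resolution and of the Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider denoising with the anisotropic total variation and a constant regularization parameter on a cube of any dimension $d$. We give a non-overlapping decomposition method whose $k$-th iterate satisfies $\|u^{(k)}-u^*\|\le\sqrt{5d+1}\,\|f-u^*\|/k$ in $L^2$, in function space and on every pixel grid. For images with values in $[0,1]$, the accuracy $\varepsilon$ is reached after $O(\varepsilon^{-1}\log\varepsilon^{-1})$ sweeps, with a constant depending only on $d$. In a sweep the subdomains solve independent one-dimensional problems. They then combine a bounded number of values per interface point along the coordinate lines. The number of sweeps is independent of the resolution, the regularization parameter, the image, and the number and shape of the subdomains. The rate $1/k$ is sharp for the method.

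**Keywords** Domain decomposition · Anisotropic total variation · Pre-dual · Mesh independence · Scalability · Convergence rate

## 1 Introduction

The model of Rudin, Osher and Fatemi [20] restores a noisy image $f\in L^2(\Omega)$ by balancing a quadratic data term against the total variation. On $\Omega=(0,1)^d$ its anisotropic form is

$$\min\ E(u):=\frac12\|u-f\|^2+\alpha\sum_{j=1}^d|D_ju|(\Omega)\quad\text{over }u\in L^2(\Omega),\tag{1}$$

where $\alpha>0$ and $\|\cdot\|$ is the $L^2$-norm. The pre-dual problem [9] has box constraints:

$$\min\ J(\mathbf p):=\frac12\|\operatorname{div}\mathbf p+f\|^2\quad\text{over }\mathbf p\in H_0(\operatorname{div},\Omega)\quad\text{s.t. }|p_j|\le\alpha,\ j=1,\dots,d.\tag{2}$$

The solutions are related by $u^*=f+\operatorname{div}\mathbf p^*$.

Large images, and 3D data in particular, have to be distributed over several processors. Subspace correction for the primal problem [8] need not converge to the minimizer [15]. Hintermüller and Langer [10] therefore decomposed a discretization of (2) into non-overlapping subdomains, and proved that the iterates accumulate at a solution. Lee and Park [16] showed that the energy error of these methods is $O(1/k)$ and obtained $O(1/k^2)$ by acceleration. Overlapping methods are analyzed in [6,14,19]; see [17] for a survey.

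These estimates deteriorate as the problem grows. The constants of the non-overlapping methods involve the size of the interface divided by the mesh size $h$. Those of the overlapping methods involve the inverse width of the overlap. The methods of [10] do need order $1/h$ iterations, as Section 5 shows. In function space they cannot change the flux through the interface at all, because a field in $H_0(\operatorname{div},\Omega)$ supported in one subdomain has zero normal trace on its boundary.

This raises the question whether a non-overlapping method can keep the accelerated rate with a constant that depends neither on $h$ nor on the decomposition. We show that it can, in every dimension.

- Problem (2) has a solution with $\sum_j\|\partial_jp_j^*\|^2\le\|\operatorname{div}\mathbf p^*\|^2$ (Theorem 1).
- Consequently, an iteration built from problems on coordinate lines has error $O(1/k)$ in the image and $O(1/k^2)$ in $J$. Relative to the size of $f$, the constants depend only on $d$ (Theorem 2). Theorem 3 treats other convex data terms under a range constraint.
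- For $0\le f\le1$, the $k$-th iteration needs only $O(\log(k+1))$ exchanges of interface data, for an arbitrary decomposition (Theorem 4).

For instance, with a fixed number of subdomains, the bound of [16] gives the $L^2$-accuracy $\varepsilon$ after $O(h^{-1/2}\varepsilon^{-1})$ exchanges. Ours gives it after $O(\varepsilon^{-1}\log\varepsilon^{-1})$ exchanges, for any number of subdomains.

Several ingredients are known. Splitting (1) into line problems is used in [2,5,13]. The closest of these works is that of Chambolle and Pock [5], whose $O(1/k^2)$ bound contains the norms of the separate blocks of a dual solution. Theorem 1 controls these norms uniformly in $h$. Its proof combines Brézis's criterion for sums of subdifferentials [3, Chap. IV] with the argument of Crandall and Tartar [7]. The acceleration is a form of Nesterov's excessive gap technique [18]; see also [22]. Bisection of gray levels goes back to Hochbaum [11] and is also used in [4]. Our contributions are the uniform estimate and a realization in which the communication per interface point is uniform too. Grid independent rates slower than $1/k$ in the energy were obtained in [12] by means of global Poisson solves. For related flow problems, [21] gives the rate $1/k$ up to factors polylogarithmic in the problem size.

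Our results use the box constraints, the constancy of $\alpha$ and the product form of $\Omega$. We make no claim for the isotropic total variation, and none of linear convergence. Communication is not restricted to neighbors: small interface problems along the lines take the place of a coarse problem.

Section 2 fixes the notation. Section 3 presents the iteration and its convergence, and Section 4 its realization on subdomains. Section 5 contains two analytical examples; we report no numerical experiments.

## 2 Notations

A *$j$-line* is the intersection of $\Omega$ with a straight line parallel to the unit vector $e_j$. The essential variation of a function $v$ of one variable is $\operatorname{Var}(v)$. We set $\Phi_j(u):=\alpha|D_ju|(\Omega)$ and $\Phi:=\sum_j\Phi_j$. By slicing [1, Sect. 3.11],

$$\Phi_j(u)=\alpha\int_{j\text{-lines}}\operatorname{Var}(u|_\ell)\,d\ell=\alpha\sup_{0<t<1}\frac1t\int_{\{x\in\Omega:\ x_j<1-t\}}|u(x+te_j)-u(x)|\,dx.\tag{3}$$

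Let

$$K_j:=\{p\in L^2(\Omega):\ \partial_jp\in L^2(\Omega),\ |p|\le\alpha,\ p=0\text{ for }x_j\in\{0,1\}\}.$$

The set $Y_j:=\{-\partial_jp:p\in K_j\}$ is closed and convex in $L^2(\Omega)$, and $\Phi_j$ is its support function. Every field in $K_1\times\dots\times K_d$ is feasible for (2).

Every feasible $\mathbf p$ satisfies $-\langle\operatorname{div}\mathbf p,u\rangle\le\Phi(u)$. To see this, extend $\mathbf p$ by zero, shrink its support towards the center of $\Omega$ and mollify. With $G(u):=\frac12\|u-f\|^2$ and $E^*:=E(u^*)$ it follows that

$$\tfrac12\|f\|^2-J(\mathbf p)=\min_z\{G(z)-\langle\operatorname{div}\mathbf p,z\rangle\}\le E^*.\tag{4}$$

We write $\rho:=\|f-u^*\|$ and denote the mean of $f$ by $\bar f$. Differentiating $t\mapsto E(tu^*)$ at $t=1$, and comparing $u^*$ with $\bar f$, gives

$$\Phi(u^*)=\langle f-u^*,u^*\rangle,\qquad \rho^2\le2E^*\le\|f-\bar f\|^2.\tag{5}$$

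For $\lambda>0$ the Moreau envelope of $\Phi_j$ is

$$\Phi_j^\lambda(u):=\min_v\Big\{\frac1{2\lambda}\|v-u\|^2+\Phi_j(v)\Big\}=\max_{y\in Y_j}\Big\{\langle y,u\rangle-\frac\lambda2\|y\|^2\Big\}.\tag{6}$$

The minimizer $R_j^\lambda u$ is obtained by denoising each $j$-line separately with parameter $\lambda\alpha$. The map $R_j^\lambda$ is nonexpansive in $L^2$. The maximizer is $A_j^\lambda u:=(u-R_j^\lambda u)/\lambda$. It is the gradient of $\Phi_j^\lambda$ and is Lipschitz continuous with constant $1/\lambda$. We put $\Phi^\lambda:=\sum_j\Phi_j^\lambda\le\Phi$ and $E_\lambda:=G+\Phi^\lambda$.

A *digital image* is a function that is constant on each of the $N^d$ cells of side $h=1/N$. Averaging over cells does not increase the variation on a line, so $R_j^\lambda$ maps digital images to digital images. For digital $f$, all images generated below are therefore digital. The dual fields are then determined by their values on the cell faces, which are the unknowns of the finite difference problem in [10]. Thus every statement below includes the discrete case, with the same constants.

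A *decomposition* is a partition of $\Omega$, up to a null set, into sets $\Omega_1,\dots,\Omega_D$, each a finite union of polyhedra. For digital images these are arbitrary unions of cells. Almost every line is cut by finitely many *interface points* into intervals, its *pieces*, each lying in one subdomain.

## 3 Decomposition of the (Pre-)Dual Problem

We first state the iteration with exact line solves. Let $I$ be a closed interval containing the values of $f$, where $I=\mathbb R$ is allowed. Let $C$ be the set of $L^2$-functions with values in $I$, and let $\Pi$ be the pointwise projection onto $I$. Since $\Pi$ does not increase $E$, we have $u^*\in C$.

**Algorithm 1**

- Initialize: $u^{(0)}=z^{(0)}=f$ and $\mathbf p^{(0)}=\mathbf 0$.
- Iterate: For $k=1,2,\dots$ set $\theta_k=(2k-1)/k^2$, $\lambda_k=5d/k^2$ and

$$\begin{cases}
w^{(k)}=(1-\theta_k)u^{(k-1)}+\theta_kz^{(k-1)},\\[2pt]
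q_j^{(k)}=\arg\min_{q\in K_j}\|w^{(k)}+\lambda_k\partial_jq\|,\qquad j=1,\dots,d,\\[2pt]
\mathbf p^{(k)}=\dfrac{(1+(k-1)^2)\,\mathbf p^{(k-1)}+(2k-1)\,\mathbf q^{(k)}}{1+k^2},\\[6pt]
z^{(k)}=\Pi(f+\operatorname{div}\mathbf p^{(k)}),\\[2pt]
u^{(k)}=(1-\theta_k)u^{(k-1)}+\theta_kz^{(k)}.
\end{cases}$$

By (6) we have $-\partial_jq_j^{(k)}=A_j^{\lambda_k}w^{(k)}$. Each $\mathbf p^{(k)}$ is feasible, being a convex combination of feasible fields. If one stores $\operatorname{div}\mathbf p^{(k)}$, then all steps except the line solves are pointwise.

The analysis rests on the fact that denoising in one direction does not increase the variation in any other.

**Proposition 1** *Let $u\in L^2(\Omega)$, $\lambda>0$ and $1\le i,j\le d$.*

*(i) $R_j^\lambda$ preserves order, fixes constants and is nonexpansive in the maximum norm. Moreover,*
$$\Phi_i(R_j^\lambda u)\le\Phi_i(u),\qquad\Phi_i^\lambda(R_j^\lambda u)\le\Phi_i^\lambda(u).$$

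*(ii) $\langle A_i^\lambda u,A_j^\lambda u\rangle\ge0$.*

*(iii) If $v_0=u$ and $v_j=R_j^\lambda v_{j-1}$ for $j=1,\dots,d$, then*
$$\Phi(v_d)+\frac1{2\lambda}\sum_{j=1}^d\|v_j-v_{j-1}\|^2\le\Phi^\lambda(u).$$

*Proof* (i) Let $R$ be the denoising map on one line. For $w\le w'$ put $v=Rw$ and $v'=Rw'$. Then

$$(v\wedge v'-w)^2+(v\vee v'-w')^2\le(v-w)^2+(v'-w')^2$$

pointwise, and

$$\operatorname{Var}(v\wedge v')+\operatorname{Var}(v\vee v')\le\operatorname{Var}(v)+\operatorname{Var}(v').$$

Uniqueness of the minimizers gives $v\le v'$. Clearly $R0=0$ and $R$ commutes with adding constants. Hence $R$ is nonexpansive in the maximum norm. Comparing $Rw$ with $Rw+c$ shows that $\int Rw=\int w$. For arbitrary $w,w'$ we obtain, as in [7],

$$\int(Rw-Rw')_+\le\int\big(R(w\vee w')-Rw'\big)=\int(w-w')_+ .$$

So $R$ is nonexpansive in $L^1$.

For $i\ne j$, apply this to each pair of $j$-lines $\ell$ and $\ell+te_i$ in $\Omega$, and integrate over $\ell$. By (3) this gives $\Phi_i(R_j^\lambda u)\le\Phi_i(u)$. For $i=j$ the same inequality follows from minimality. Finally, test the minimum in (6) with $R_j^\lambda R_i^\lambda u$:

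$$\Phi_i^\lambda(R_j^\lambda u)\le\frac{\|R_j^\lambda R_i^\lambda u-R_j^\lambda u\|^2}{2\lambda}+\Phi_i(R_j^\lambda R_i^\lambda u)\le\frac{\|R_i^\lambda u-u\|^2}{2\lambda}+\Phi_i(R_i^\lambda u)=\Phi_i^\lambda(u).$$

(ii) By (i) and convexity,

$$0\ge\Phi_i^\lambda(R_j^\lambda u)-\Phi_i^\lambda(u)\ge\langle A_i^\lambda u,R_j^\lambda u-u\rangle=-\lambda\langle A_i^\lambda u,A_j^\lambda u\rangle.$$

(iii) Using both inequalities of (i),

$$\Phi_j(v_d)+\frac{\|v_j-v_{j-1}\|^2}{2\lambda}\le\Phi_j(v_j)+\frac{\|v_j-v_{j-1}\|^2}{2\lambda}=\Phi_j^\lambda(v_{j-1})\le\Phi_j^\lambda(u).$$

Now sum over $j$. ∎

Membership in $H_0(\operatorname{div},\Omega)$ controls only the sum of the derivatives $\partial_jp_j$. For a suitable solution of (2), each of them is controlled.

**Theorem 1** *For every $f\in L^2(\Omega)$, problem (2) has a solution $\mathbf p^*\in K_1\times\dots\times K_d$ with $f+\operatorname{div}\mathbf p^*=u^*$ and*

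$$\sum_{j=1}^d\|\partial_jp_j^*\|^2\le\|\operatorname{div}\mathbf p^*\|^2=\rho^2.$$

*It satisfies $\frac12\|f\|^2-J(\mathbf p^*)=E^*$. Moreover, for all $u\in L^2(\Omega)$ and $\lambda>0$,*

$$E_\lambda(u)\ge E^*+\tfrac12\|u-u^*\|^2-\tfrac\lambda2\rho^2.\tag{7}$$

*Proof* Let $u_\lambda$ minimize $E_\lambda$, and put $y_j^\lambda=A_j^\lambda u_\lambda\in Y_j$. Then $E_\lambda(u_\lambda)\le E^*$ and $\sum_jy_j^\lambda=f-u_\lambda$. By Proposition 1(ii),

$$\sum_j\|y_j^\lambda\|^2\le\|f-u_\lambda\|^2\le2E^*.\tag{8}$$

Apply Proposition 1(iii) to $u_\lambda$ and call the resulting image $v^\lambda$. Then $\|v^\lambda-u_\lambda\|^2\le2d\lambda E^*$, and

$$E(v^\lambda)\le E^*+G(v^\lambda)-G(u_\lambda)\to E^*\qquad(\lambda\to0).$$

Since $E$ is strongly convex, $v^\lambda\to u^*$, and hence $u_\lambda\to u^*$.

By (8), along a subsequence $y_j^\lambda$ converges weakly to some $y_j=-\partial_jp_j^*\in Y_j$ for each $j$. The limits satisfy $\sum_jy_j=f-u^*$ and $\sum_j\|y_j\|^2\le\rho^2$. For $\mathbf p=\mathbf p^*$ the minimum in (4) is attained at $u^*$, and it equals $E^*$ by (5). Hence $\mathbf p^*$ solves (2).

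Finally, testing the maximum in (6) with $y_j$ gives

$$E_\lambda(u)\ge G(u)+\langle f-u^*,u\rangle-\tfrac\lambda2\rho^2 .$$

Expanding $G$ about $u^*$ and using (5) yields (7). ∎

The next inequality describes one step of the iteration.

**Proposition 2** *Let $W'\ge0$ and $\omega,\gamma>0$. Set $W=W'+\omega$, $\theta=\omega/W$ and $\lambda=\gamma/W$. For $u',z',z\in L^2(\Omega)$ put*

$$w=(1-\theta)u'+\theta z',\qquad u=(1-\theta)u'+\theta z,\qquad a=\sum_jA_j^\lambda w .$$

*Then*

$$W\Phi^{\gamma/W}(u)\le W'\Phi^{\gamma/W'}(u')+\omega\langle a,z\rangle+\frac{d\omega^2}{2\gamma}\|z-z'\|^2,$$

*where the first term on the right is read as $0$ if $W'=0$.*

*Proof* Let $a_j=A_j^\lambda w$. By (6) and the Lipschitz continuity of the gradient,

$$\Phi_j^\lambda(u)\le\Phi_j^\lambda(w)+\langle a_j,u-w\rangle+\frac{\|u-w\|^2}{2\lambda}=\langle a_j,u\rangle-\frac\lambda2\|a_j\|^2+\frac{\theta^2}{2\lambda}\|z-z'\|^2 .$$

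Multiplication by $W$ gives

$$W\Phi_j^\lambda(u)\le\Big(W'\langle a_j,u'\rangle-\frac\gamma2\|a_j\|^2\Big)+\omega\langle a_j,z\rangle+\frac{\omega^2}{2\gamma}\|z-z'\|^2 .$$

Since $a_j\in Y_j$, the term in parentheses is at most $W'\Phi_j^{\gamma/W'}(u')$. Sum over $j$. ∎

**Theorem 2** *For all $f\in L^2(\Omega)$, $\alpha>0$ and $k\ge1$, Algorithm 1 satisfies*

$$\|u^{(k)}-u^*\|\le\frac{\sqrt{5d+1}}{k}\,\|f-u^*\|.\tag{9}$$

*If $I=\mathbb R$, then also*

$$J(\mathbf p^{(k)})-J(\mathbf p^*)\le\frac{5d+1}{2(1+k^2)}\,\|f-\bar f\|^2.\tag{10}$$

*Proof* Let $W_k=k^2$, $\omega_k=2k-1$, $\gamma=5d$ and $a^{(k)}=\sum_jA_j^{\lambda_k}w^{(k)}$. Define

$$\psi_0=G,\qquad\psi_k=\psi_{k-1}+\omega_k\big(G+\langle a^{(k)},\cdot\rangle\big).$$

Then $\psi_k=(1+k^2)(G-\langle\operatorname{div}\mathbf p^{(k)},\cdot\rangle)$, so $z^{(k)}$ minimizes $\psi_k$ over $C$. By the strong convexity of $\psi_{k-1}$,

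$$\psi_k(z^{(k)})\ge\psi_{k-1}(z^{(k-1)})+\frac{1+(k-1)^2}2\|z^{(k)}-z^{(k-1)}\|^2+\omega_k\big(G(z^{(k)})+\langle a^{(k)},z^{(k)}\rangle\big).$$

The Cauchy–Schwarz inequality gives

$$\frac{d\omega_k^2}\gamma=\frac{(2(k-1)+1)^2}5\le1+(k-1)^2 ,$$

and convexity gives $W_kG(u^{(k)})\le W_{k-1}G(u^{(k-1)})+\omega_kG(z^{(k)})$. Together with Proposition 2, these inequalities show that $W_kE_{\lambda_k}(u^{(k)})-\psi_k(z^{(k)})$ does not increase with $k$. For $k=0$ this quantity is $0$. Thus

$$k^2E_{\lambda_k}(u^{(k)})\le\psi_k(z^{(k)}).\tag{11}$$

Since $\langle a^{(i)},u^*\rangle\le\Phi(u^*)$ for all $i$, we have

$$\psi_k(z^{(k)})\le\psi_k(u^*)\le\tfrac12\rho^2+k^2E^*.$$

By (7), the left side of (11) is at least

$$k^2E^*+\tfrac{k^2}2\|u^{(k)}-u^*\|^2-\tfrac{5d}2\rho^2 .$$

This proves (9).

If $I=\mathbb R$, then (4) and Theorem 1 give $\psi_k(z^{(k)})=(1+k^2)\big(E^*-J(\mathbf p^{(k)})+J(\mathbf p^*)\big)$. Hence

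$$(1+k^2)\big(J(\mathbf p^{(k)})-J(\mathbf p^*)\big)+\tfrac{k^2}2\|u^{(k)}-u^*\|^2\le E^*+\tfrac{5d}2\rho^2,\tag{12}$$

and (10) follows from (5). ∎

**Remark 1** Let $I=\mathbb R$. After iteration $k$ one may replace $\mathbf p^{(k)}$ by any feasible field with no larger value of $J$, and reset $z^{(k)}=f+\operatorname{div}\mathbf p^{(k)}$. Redefining $\psi_k$ by its closed form does not decrease its minimum. So (11) and (12) remain valid, and with them (10). In particular, any number of steps of the methods of [10] may be inserted between the iterations.

### 3.1 A Version for Other Data Terms and its Convergence

Let now $C=\{u:0\le u\le1\}$. In this subsection we minimize $E=G+\Phi$ over $C$, where $G=G_0+G_1$ satisfies the following assumptions.

- $G_0$ is convex on $L^2(\Omega)$ with an $L$-Lipschitz gradient.
- $G_1(u)=\int_\Omega\varphi(x,u(x))\,dx$, where $\varphi$ is a Carathéodory function and $t\mapsto\varphi(x,t)-\frac\kappa2t^2$ is convex on $[0,1]$ for some $\kappa\ge0$.
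- $G$ is $\Lambda$-Lipschitz on $C$ in the $L^2$-norm, with $\Lambda>0$.

This covers deconvolution with $G_0(u)=\frac12\|Tu-f\|^2$ for a bounded operator $T$. It also covers inpainting, $L^1$ and mixed $L^1/L^2$ data terms, and the linear data terms of convex two-phase segmentation. Choose

$$(W_k,\gamma,\beta)=\begin{cases}(k,\ 1/\Lambda,\ L+d\Lambda)&\text{if }\kappa=0,\\ (k^2,\ 5d/\kappa,\ 4L+\kappa)&\text{if }\kappa>0,\end{cases}$$

and set $\omega_k=W_k-W_{k-1}$, $\theta_k=\omega_k/W_k$ and $\lambda_k=\gamma/W_k$.

**Algorithm 2**

- Initialize: $u^{(0)}=z^{(0)}=\frac12$ and $\psi_0=\frac\beta2\|\cdot-\frac12\|^2$.
- Iterate: For $k=1,2,\dots$ set

$$\begin{cases}
w^{(k)}=(1-\theta_k)u^{(k-1)}+\theta_kz^{(k-1)},\\[2pt]
l_k=G_0(w^{(k)})+\langle\nabla G_0(w^{(k)}),\cdot-w^{(k)}\rangle,\\[2pt]
\psi_k=\psi_{k-1}+\omega_k\big(l_k+G_1+\langle\sum_jA_j^{\lambda_k}w^{(k)},\cdot\rangle\big),\\[2pt]
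z^{(k)}=\arg\min_C\psi_k,\\[2pt]
u^{(k)}=(1-\theta_k)u^{(k-1)}+\theta_kz^{(k)}.
\end{cases}$$

- Output: $v^{(k)}=R_d^{\lambda_k}\cdots R_1^{\lambda_k}u^{(k)}$.

The minimization of $\psi_k$ is pointwise.

**Theorem 3** *Under the above assumptions, $v^{(k)}\in C$ and*

$$E(v^{(k)})-\min_CE\le\begin{cases}\dfrac{L+5d\Lambda}{8k}&\text{if }\kappa=0,\\[8pt]\dfrac{4L+\kappa+20d^2\Lambda^2/\kappa}{8k^2}&\text{if }\kappa>0.\end{cases}$$

*Proof* Since $l_k\le G_0\le l_k+\frac L2\|\cdot-w^{(k)}\|^2$ and $G_1$ is convex,

$$W_kG(u^{(k)})\le W_{k-1}G(u^{(k-1)})+\omega_k(l_k+G_1)(z^{(k)})+\frac{L\omega_k^2}{2W_k}\|z^{(k)}-z^{(k-1)}\|^2 .$$

The function $\psi_{k-1}$ is strongly convex on $C$ with modulus $\beta+\kappa W_{k-1}$. Both choices of parameters satisfy

$$\Big(\frac L{W_k}+\frac d\gamma\Big)\omega_k^2\le\beta+\kappa W_{k-1}.$$

With Proposition 2, the induction leading to (11) therefore gives, for every $u\in C$,

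$$W_k(G+\Phi^{\lambda_k})(u^{(k)})\le\psi_k(z^{(k)})\le\psi_k(u)\le W_kE(u)+\frac\beta8 .$$

Proposition 1(i) shows that $v^{(k)}\in C$. Proposition 1(iii) and the inequality $\Lambda t-t^2/(2\lambda)\le\lambda\Lambda^2/2$ give

$$E(v^{(k)})\le(G+\Phi^{\lambda_k})(u^{(k)})+\frac{d\lambda_k\Lambda^2}2 .$$

The error is thus at most $(\beta/8+d\gamma\Lambda^2/2)/W_k$, which is the assertion. ∎

## 4 Implementation

It remains to solve the line problems when each line is spread over several subdomains. Identify a line with $(0,1)$, let $0\le w\le1$ and $\mu=\lambda\alpha$, and let $v$ minimize

$$Q(v):=\frac12\int_0^1(v-w)^2\,dx+\mu\operatorname{Var}(v).$$

Let $0=x_0<x_1<\dots<x_m=1$ be the endpoints of the pieces $P_i=(x_{i-1},x_i)$. Write $Q_i$ for the same functional on $P_i$. The following procedure computes one binary digit of $v$ per *sweep*. It runs simultaneously on all lines of all $d$ directions.

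**Algorithm 3**

- Initialize: $\tau_0=\frac12$.
- Iterate: For $r=1,2,\dots$ set $\tau=\tau_{r-1}$ and $\delta=2^{-r-1}$, and perform the following sweep.

1. *Local problems.* For each piece $P_i$ and all $a,b\in\{\pm1\}$, the subdomain containing $P_i$ computes
$$T_i(a,b)=\min_{s:P_i\to\{\pm1\}}\ Q_i(\tau+\delta s)+\mu\delta\,|s(x_{i-1}+)-a|+\mu\delta\,|s(x_i-)-b|.$$
It sends these four numbers and the two traces of $\tau$ on $P_i$.

2. *Interface problem.* Find the smallest signs $(a_i,b_i)_{i=1}^m$ that minimize
$$\sum_{i=1}^mT_i(a_i,b_i)+\mu\sum_{i=1}^{m-1}\big|\tau(x_i+)+\delta a_{i+1}-\tau(x_i-)-\delta b_i\big|.$$

3. *Update.* On $P_i$ let $s$ be the smallest minimizer in the definition of $T_i(a_i,b_i)$. Set $\tau_r=\tau+\delta s$.

Lines without interface points need no communication. A sweep therefore transmits at most twelve numbers and four signs per interface point.

The interface problem is a shortest path problem on a chain with two states per node. It is solved by forward and backward products of $2\times2$ matrices in the $(\min,+)$ algebra, choosing the sign $-1$ wherever some minimizer has it. This takes $O(m)$ operations, which can be arranged in $O(\log m)$ parallel steps. For digital images one restricts $s$ to be constant on cells, and the same recursion solves the local problems. A subdomain with $n$ cells then spends $O(dn)$ operations per sweep. Arithmetic is assumed to be exact.

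**Proposition 3** *Algorithm 3 is well defined and $\|\tau_r-v\|_\infty\le2^{-r-1}$. The function $\tau_r$ is a pointwise rounding of $v$ and does not depend on the decomposition.*

*Proof* For $t\in\mathbb R$ and $S\subset(0,1)$ let

$$F_t(S)=\mu\operatorname{Var}(\mathbf 1_S)+\int_S(t-w)\,dx .$$

We first recall why $\{v>t\}$ is the smallest minimizer of $F_t$. By optimality, $v=w+q'$ with $q\in H_0^1(0,1)$, $|q|\le\mu$ and $\mu\operatorname{Var}(v)=-\int q'v$. Hence

$$F_t(S)=\Big(\mu\operatorname{Var}(\mathbf 1_S)+\int_Sq'\,dx\Big)+\int_S(t-v)\,dx .$$

The term in parentheses is nonnegative. By the coarea formula it vanishes at $S=\{v>t\}$ for almost every $t$. By lower semicontinuity, approaching $t$ from above, it then vanishes for every $t$. The last integral is minimal at $\{v>t\}$, and only at sets containing $\{v>t\}$. This proves the claim.

Let $M_r=\{(i+\frac12)2^{-r}:0\le i<2^r\}$ and $\Theta_r=\{i2^{-r}:0<i<2^r\}$. Every function $\sigma$ with values in $M_r$ satisfies

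$$Q(\sigma)=Q(2^{-r-1})+2^{-r}\sum_{t\in\Theta_r}F_t(\{\sigma>t\}).$$

The smallest minimizer of $Q$ among such functions is therefore the rounding $\sigma_r$ of $v$ defined by $\{\sigma_r>t\}=\{v>t\}$ for $t\in\Theta_r$. Since $0\le v\le1$, we have $|\sigma_r-v|\le2^{-r-1}$. Also $|\sigma_r-\sigma_{r-1}|=2^{-r-1}=\delta$ everywhere. Hence $(\sigma_r-\sigma_{r-1})/\delta$ is the smallest minimizer of $s\mapsto Q(\sigma_{r-1}+\delta s)$ among functions with values $\pm1$.

We show by induction that $\tau_r=\sigma_r$. This holds for $r=0$. Let $B(s,a,b)$ be the sum of the objectives in step 1 and the jump terms in step 2. By the triangle inequality, $B(s,a,b)\ge Q(\tau+\delta s)$, with equality when the signs are the traces of $s$. Thus the $s$-components of the minimizers of $B$ are exactly the minimizers of $Q(\tau+\delta s)$.

The variation and the two boundary terms in step 1 together equal $\mu$ times the variation of $\tau+\delta s$, extended beyond $P_i$ by the constants $\tau(x_{i-1}+)+\delta a$ and $\tau(x_i-)+\delta b$. The local objectives and $B$ are therefore lower semicontinuous, with sublevel sets compact in $L^1$. They are also submodular, so the pointwise minimum of two minimizers is a minimizer. Each of them thus has a smallest minimizer. Step 2 finds the signs of the smallest minimizer of $B$, and step 3 finds its $s$-component. Therefore $\tau_r=\sigma_r$.

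For digital images $\sigma_r$ is constant on cells, so the argument also applies when $s$ is restricted to such functions. ∎

We now run Algorithm 1 with $I=[0,1]$, storing $\operatorname{div}\mathbf p^{(k)}$ in place of $\mathbf p^{(k)}$. In iteration $k$ we apply

$$r_k=\lceil5\log_2k\rceil+2$$

sweeps of Algorithm 3 to $w^{(k)}$, which has values in $[0,1]$. If $\tau^{(k,j)}$ is the result on the $j$-lines, we replace $\partial_jq_j^{(k)}$ by $(\tau^{(k,j)}-w^{(k)})/\lambda_k$. This variant returns the image, not a feasible dual field.

**Theorem 4** *Let $0\le f\le1$ and $\alpha>0$. For every decomposition, in function space or on any grid, this method satisfies*

$$\|u^{(k)}-u^*\|\le\frac{\sqrt{5d+2}}{2k}$$

*after at most $k(5\log_2k+3)$ sweeps in total. In particular, $O(\varepsilon^{-1}\log\varepsilon^{-1})$ sweeps give the accuracy $\varepsilon\in(0,\frac12)$, with a constant depending only on $d$.*

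*Proof* The method uses $a^{(i)}+e^{(i)}$ in place of $a^{(i)}=\sum_jA_j^{\lambda_i}w^{(i)}$. By Proposition 3,

$$\|e^{(i)}\|_\infty\le\frac{d\,2^{-r_i-1}}{\lambda_i}\le\frac1{40\,i^3}.$$

Define $\psi_k$ as in the proof of Theorem 2, with $a^{(i)}+e^{(i)}$ in place of $a^{(i)}$. Then $z^{(k)}$ again minimizes $\psi_k$ over $C$. Proposition 2, applied with the exact $a^{(i)}$, gives

$$k^2E_{\lambda_k}(u^{(k)})\le\psi_k(z^{(k)})-\sum_{i\le k}\omega_i\langle e^{(i)},z^{(i)}\rangle\le k^2E^*+\frac{\rho^2}2+\sum_{i\le k}\omega_i\langle e^{(i)},u^*-z^{(i)}\rangle .$$

Since $|u^*-z^{(i)}|\le1$, the last sum is at most $\frac1{20}\sum_{i\ge1}i^{-2}<\frac18$. By (5), $\rho^2\le\frac14$. Now (7) yields

$$k^2\|u^{(k)}-u^*\|^2\le(5d+1)\rho^2+\frac14\le\frac{5d+2}4 .$$

The number of sweeps is $\sum_{i\le k}r_i\le k(5\log_2k+3)$. ∎

**Remark 2** (a) For a digital image in fixed dimension, the total work is $O(N^d\varepsilon^{-1}\log\varepsilon^{-1})$, uniformly in $\alpha$.

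(b) Algorithm 2 can be realized with the same $r_k$. The error sum in the last proof is then at most $\frac d\gamma\sum_i\omega_iW_i/(8i^5)\le\frac d{2\gamma}$. So the bounds of Theorem 3 increase by at most $d/(2\gamma W_k)$. By Propositions 1(i) and 3, $dr$ further sweeps compute $v^{(k)}$ up to $d\,2^{-r-1}$ in the maximum norm. Any communication needed to evaluate $\nabla G_0$ has to be counted separately.

## 5 Examples

Throughout this section $d=2$. The first example shows that the dependence on $h$ in the methods of [10] is not an artifact of their analysis. Let $N$ be even, $\Omega_1=\{x_1<\frac12\}$ and $\Omega_2=\Omega\setminus\Omega_1$. In [10], the first block of unknowns consists of the fluxes inside $\Omega_1$ and on the interface. The second consists of the fluxes inside $\Omega_2$.

**Proposition 4** *Let $f=\mathbf 1_{\Omega_1}$, $\alpha\ge\frac14$ and $\mathbf p^{(0)}=\mathbf 0$. The iterates of both the sequential and the parallel method of [10] satisfy*

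$$\|f+\operatorname{div}\mathbf p^{(k)}-u^*\|\ge\tfrac12-2kh .$$

*Proof* The feasible field $(-\frac12\min(x_1,1-x_1),0)$ shows that $u^*=\frac12$.

Suppose a block minimization turns an image $u$ with values in $[0,1]$ into $u'$, and let $S=\{u'>1\}$. By optimality, the outflow from $S$ is maximal on every face of the block that separates $S$ from its complement. Thus $\int_Su'\le\int_Su\le|S|$, and $S$ is empty. In the same way $u'\ge0$. The averaging in the parallel method preserves these bounds.

The second block does not change $\int_{\Omega_2}u$. The first block changes $u$ in $\Omega_2$ only on one column of cells, of area $h$. After $k$ iterations we thus have $\int_{\Omega_2}u\le kh$. Since $\int_\Omega u=\frac12$,

$$\|u-u^*\|\ge\|u-u^*\|_{L^1}\ge2\big(\tfrac14-kh\big).\qquad∎$$

For this image, Theorem 4 gives the error $\sqrt3/k$ on every grid. The second example shows that the exponent in (9) cannot be improved for Algorithm 1. It is not a lower bound for all possible methods.

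**Proposition 5** *Let $k\ge1$, $N\ge12k+6$ and $\alpha=h/100$. There is a digital image with $0\le f\le1$ for which Algorithm 1, with $I=[0,1]$ or $I=\mathbb R$, satisfies*

$$\|u^{(k)}-u^*\|\ge\frac1{4800\,k}.$$

*Proof* Put $c=\alpha/h=1/100$ and $M=4k+2$. Call the cell $(i,j)$ a *wall* if $i-j\equiv2\pmod3$. The other cells form staircase paths whose steps are alternately horizontal and vertical. Let $\nu(x)\le2$ be the number of walls adjacent to a path cell $x$. Set $f=1$ on the walls and

$$f=\tfrac14-c\,\nu+\phi$$

on the paths. We compare two choices of $\phi$. In the first, $\phi=0$. In the second, $\phi=c$ at every $M$-th cell of each path and $\phi=0$ elsewhere.

Feasible fields satisfy $|\partial_jp_j|\le2c$ on the grid. So $u^*$ and all $w^{(i)}$ lie within $4c$ of $f$. As $\lambda_i\le10$, the images $R_j^{\lambda_i}w^{(i)}$ lie within $24c$ of $f$. In all these images the walls are strictly brighter than the paths. Hence every face of a wall carries the maximal flux into the adjacent path, both in (2) and in each line solve.

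A line solve therefore couples a path cell with at most one neighbor on its path. By induction, $u^{(k)}(x)$ depends only on the values of $\phi$ within $k$ steps of $x$ along the path. The two iterates thus coincide on at least half of each path.

On a path with $n$ cells, $u^*$ solves the one-dimensional problem with data $\frac14+\phi$ and flux bound $c$. For the second choice, the mean of $\phi$ is $\bar\phi=c\lfloor n/M\rfloor/n$. The partial sums of $\phi-\bar\phi$ are

$$c\big(\lfloor t/M\rfloor-t\lfloor n/M\rfloor/n\big)\in[-c,c],\qquad 0\le t\le n,$$

so the solution is the constant $\frac14+\bar\phi$. For the first choice it is $\frac14$. If $n\ge M$, the two differ by at least $c/(2M)$.

There are at most $N^2/3+N$ walls, and at most $M^2$ cells lie on paths with $n<M$. Since $N\ge3M\ge18$, the paths with $n\ge M$ cover at least half of $\Omega$. So on a set of measure at least $\frac14$ the iterates coincide while the minimizers differ by at least $c/(2M)$. For one of the two images the error is therefore at least $c/(8M)\ge1/(4800k)$. ∎
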